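\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A short hardness proof for\\ the interval ordering problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the interval ordering problem, intervals are processed one at a time, and
each is charged a function of the length that it covers for the first time.
D\"urr, Queyranne, Spieksma, Talla Nobibon and Woeginger showed that, for a
suitable cost function, minimizing the total charge is NP-hard, and that no
polynomial-time algorithm approximates the minimum within a constant factor
unless $\mathrm{P}=\mathrm{NP}$.

We prove both statements in a few lines, for the same fixed cost function and
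again for laminar intervals with integer endpoints. The reduction uses the
numbers of a PARTITION instance unchanged and adds a single interval.
\end{abstract}

\section{Introduction}

Let $\mathcal{I}$ be a finite set of intervals $I_j=[a_j,b_j)$ on the real
line. Once the intervals are put in some order, the \emph{exposed part} of an
interval consists of its points that lie in no earlier interval. An exposed
part $E$ may have several pieces, and $|E|$ denotes their total length. The set
$\mathcal{I}$ is \emph{laminar} if any two of its members are disjoint or
nested. The following problem is due to D\"urr et al.~\cite{durr}.

\begin{definition}
{\bf The Interval Ordering Problem:}
An instance $(\mathcal{I},f)$ consists of a set $\mathcal{I}$ of intervals and
a real cost function $f$. In an ordering of $\mathcal{I}$, an interval with
exposed part $E$ pays $f(|E|)$, and the cost of the ordering is the sum of these
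payments. The task is to find an ordering of minimum cost.
\end{definition}

We work throughout with the cost function of the hardness proof in~\cite{durr}:
\begin{equation}\label{eq:f}
f(x)=\begin{cases}
0 & \text{if } x\in\{1,2,4,8,\ldots\},\\
x & \text{otherwise.}
\end{cases}
\end{equation}
Note that $0\le f(x)\le x$ for all $x\ge 0$. Integers are encoded in binary.

\begin{example}\label{ex}
Take $I_1=[0,3)$, $I_2=[3,9)$, $I_3=[9,18)$ and $M=[0,41)$. The ordering
$(I_2,M,I_1,I_3)$ costs $f(6)+f(35)+2f(0)=41$, whereas $(I_3,M,I_1,I_2)$ costs
$f(9)+f(32)+2f(0)=9$. The exposed length of $M$ always lies between $23$ and
$41$, and the only power of two in this range is $32$. So $M$ pays nothing
exactly when its predecessors have total length $9$, which is half of $3+6+9$.
\end{example}

Our contribution is a simpler proof of the hardness theorem of D\"urr et
al.~\cite[Theorem~8]{durr}: with the cost function~\eqref{eq:f} the problem is
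NP-hard, and it has no polynomial-time constant-factor approximation unless
$\mathrm{P}=\mathrm{NP}$. Example~\ref{ex} already shows the whole
construction. The only outside fact that we use is the NP-hardness of
PARTITION.

Section~\ref{motivation} discusses earlier work and explains where the
simplification comes from. Section~\ref{complexity} contains the proof, and
Section~\ref{conclusion} concludes.

\section{Motivation}\label{motivation}

The problem arose in the reconstruction of a protein backbone from distances
between its atoms, where the relevant cost function is $2^x$~\cite{durr}.
Pawlowski and Froese~\cite{pf} solved that case in polynomial time, counting
arithmetic operations and cost evaluations as single steps. The hardness
theorem says that for general cost functions even a rough approximation is out
of reach, unless $\mathrm{P}=\mathrm{NP}$.

The original proof~\cite[Lemma~7]{durr} represents numbers $q_1,\ldots,q_n$ by
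disjoint intervals inside one long interval, whose exposed length can be made a
power of two only by solving a partition problem. We take this idea, and the
function~\eqref{eq:f}, from that proof. It has three further ingredients, each
of which leads to the next.
\begin{enumerate}
\item A dummy interval fills the rest of the long interval. The analysis then
has two cases, according to which of these two intervals comes first.
\item If the dummy comes first, the exposed length of the long interval is a
subset sum, which might be a power of two by accident. This is excluded by
replacing each $q_j$ with $2^nq_j+1$.
\item After that replacement, a subset sum also records the number of its
terms. The reduction therefore starts from a variant of PARTITION with a
prescribed cardinality, and a sum must be decoded into a value and a
cardinality.
\end{enumerate}
We need none of the three. Most of our long interval meets no other interval,
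so its exposed length is confined to a range that contains just one power of
two. This single estimate replaces the case distinction, the encoding and the
decoding, and it also gives the approximation gap.

Two recent papers contain further hardness results. Pawlowski and
Froese~\cite{pf} prove NP-hardness on laminar sets for other cost functions,
including certain strictly monotone, continuous, piecewise linear ones. Their
oracle lower bound~\cite[Lemma~14]{pf} also uses disjoint intervals that do not
fill a surrounding interval. Souza, da Rocha and Lavor~\cite{souza} reduce
PARTITION to a variant in which each interval has its own cost function. We
compare with these NP-hardness results only through their statements. Their
proofs may well share our layout, for which we claim no priority.

Those results concern exact optimization, and exact hardness does not give the
second half of the theorem. For instance, let $g\ge0$ be continuous and
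piecewise linear, with all slopes between $c>0$ and $C$. If $m$ intervals have
a union of length $L$, then every ordering costs between $mg(0)+cL$ and
$mg(0)+CL$ under $g$, and is thus within a factor $C/c$ of the optimum. The
proof in~\cite{durr} is the only earlier proof of the full theorem that we know
of.

\section{Complexity results}\label{complexity}

We reduce from the ordinary PARTITION problem, which is
NP-complete~\cite{karp}; see also~\cite[problem SP12]{gj}.

\medskip\noindent
{\bf Instance:} Positive integers $q_1,\ldots,q_n$ with even sum $2Q$.\\
{\bf Question:} Is $q(J):=\sum_{j\in J}q_j$ equal to $Q$ for some
$J\subseteq\{1,\ldots,n\}$?

\begin{lemma}\label{lem}
Take an instance of PARTITION and a power of two $B>Q$. Let $\mathcal{I}$
consist of intervals $I_1,\ldots,I_n$ of lengths $q_1,\ldots,q_n$ that tile
$[0,2Q)$, together with $M=[0,\,2B+Q)$. With the cost function~\eqref{eq:f},
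\begin{itemize}
\item[(i)] if the answer is YES, some ordering of $\mathcal{I}$ costs at most $Q$;
\item[(ii)] if the answer is NO, every ordering of $\mathcal{I}$ costs more than $B$.
\end{itemize}
\end{lemma}

\begin{proof}
Given an ordering, let $J$ be the set of indices $j$ for which $I_j$ precedes
$M$. The intervals $I_j$ are disjoint and lie in $M$, and $f(0)=0$. Hence the
ordering costs
\begin{equation}\label{eq:cost}
\sum_{j\in J}f(q_j)+f(x),\qquad\text{where } x=2B+Q-q(J).
\end{equation}

(i) Choose an ordering with $q(J)=Q$. Then $f(x)=f(2B)=0$, so the cost is at
most $q(J)=Q$.

(ii) For every $J$ we have $0<|Q-q(J)|\le Q<B$, so $B<x<3B$ and $x\ne 2B$. Thus
$x$ is not a power of two, and the cost is at least $f(x)=x>B$.
\end{proof}

Now fix an integer $\theta\ge1$, and let $B$ be the least power of two above
$\theta Q$. The set $\mathcal{I}$ of Lemma~\ref{lem} is laminar. Its endpoints
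are integers between $0$ and $5\theta Q$, so it can be written down in
polynomial time. It has an ordering of cost at most $Q$ exactly when the answer
is YES, which proves NP-hardness. Moreover, an algorithm that always comes
within a factor $\theta$ of the optimum returns an ordering of cost at most
$\theta Q<B$ if the answer is YES, and of cost more than $B$ if it is NO.
Evaluating~\eqref{eq:cost} for that ordering therefore decides PARTITION. Since
$\theta$ can be any positive integer, we have proved the following.

\begin{theorem}[D\"urr et al.~\cite{durr}]\label{thm}
Finding an optimal interval ordering is NP-hard. If
$\mathrm{P}\ne\mathrm{NP}$, then no polynomial-time algorithm finds an ordering
whose cost is always within a constant factor of the optimum. Both statements
hold for the fixed cost function~\eqref{eq:f} and laminar sets of intervals
with integer endpoints.
\end{theorem}

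\begin{remark}\label{rem}
The theorem does not depend on instances with optimum zero. Multiplying all
$q_j$ by $3$ preserves the answer, so we may assume that no $q_j$ is a power of
two. Write $L=2B+Q$ for the length of the union of the intervals.
By~\eqref{eq:cost} and the estimate in~(ii), an ordering then costs exactly $Q$
if $q(J)=Q$, and exactly $L$ otherwise. In particular, the optimum is positive.

The same instances show how large the factor can be. Fix $0<\varepsilon<1$, and
let $B$ be the least power of two above $Q^{\lceil 1/\varepsilon\rceil}$. The
construction remains polynomial, and $L/Q>L^{1-\varepsilon}$. Hence, for the
cost function~\eqref{eq:f} and instances with integer endpoints and positive
optimum, the factor $L^{1-\varepsilon}$ cannot be achieved in polynomial time
unless $\mathrm{P}=\mathrm{NP}$. On such instances every ordering achieves the
factor $L$, since it costs at most $L$ and the optimum is at least~$1$.
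\end{remark}

\section{Conclusion}\label{conclusion}

One interval per number, together with one long interval, suffices for both
parts of the hardness theorem of~\cite{durr}. Like the original proof, the
argument relies on a cost function that drops sharply at isolated lengths. It
therefore says nothing about the approximability of the problem for
non-decreasing cost functions.

\end{document}
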